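\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,tcolorbox,thm-restate,hyperref}

\let\epsilon=\varepsilon
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand\norm[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Sub-Exponential Approximation Schemes for\\ $k$-Center Clustering with Non-Uniform Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Euclidean $k$-center in fixed dimension $d$ has $(1+\epsilon)$-approximation algorithms whose running time, for fixed $\epsilon$, is exponential only in $k^{1-1/d}\log k$. These algorithms require all clusters to have the same radius. For Non-uniform $k$-center (NUkC), where $t$ different radii are prescribed, the known approximation scheme takes $O^*(2^{O((k\log k)/\epsilon)})$ time.

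We give a deterministic $(1+\epsilon)$-approximation for NUkC in any fixed dimension $d\ge2$ with running time $O^*((1+k/t)^{2t}\cdot(2/\epsilon)^{O(k^{1-1/d})})$. The time is near-linear in the number of points, the ratios of the radii are unrestricted, and any number of outliers is allowed. For fixed $\epsilon$, the bound is sub-exponential whenever $t=o(k)$, and it is $O^*(2^{O(k^{1-1/d})})$ for up to $k^{1-1/d}/\log k$ radii. The latter bound also holds for minimizing any monotone symmetric norm of the radii.

We also show that for $t=k^\beta$ with $0<\beta<1$, the term $t\log k$ in the exponent is optimal up to a constant factor, unless Subset Sum on $M$ integers of $M$ bits can be solved in $2^{o(M)}$ time. This holds on a line and for every constant approximation factor.
\end{abstract}

\section{Introduction}

In center-based clustering, a set of $n$ points is divided into $k$ groups, and each group is judged by how far its points are from a chosen center. The $k$-center objective is the largest such distance. Equivalently, we cover the points by $k$ balls of a common radius that is as small as possible. We consider points in $\R^d$ with the Euclidean distance. The centers may be placed anywhere or, in the variant called $k$-supplier, only at given locations.

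A $2$-approximation for $k$-center can be found in polynomial time \cite{Gon85}, but a factor of $1.82$ is NP-hard already in the plane \cite{FG88}. One therefore looks for approximation schemes that are \emph{fixed-parameter tractable} (FPT) in $k$. Bandyapadhyay, Friggstad and Mousavi \cite{BFM22} gave such a scheme for $k$-center and $k$-supplier with running time $O^*(2^{O((1/\epsilon)^{O(d)}k^{1-1/d}\log k)})$. Here $O^*$ omits factors polynomial in the input size, and $d$ is fixed throughout this introduction. For $k$-center itself, an earlier scheme of Agarwal and Procopiuc \cite{AP02} takes $O(n\log k)+(k/\epsilon)^{O(k^{1-1/d})}$ time. Blank et al.~\cite{BBC26} record this as the best bound in fixed dimension.

The same questions can be asked when the clusters have different sizes. The following problem is due to Chakrabarty, Goyal and Krishnaswamy \cite{CGK20}. We state it with a separate allowance for outliers, which do not count towards $k$.

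\begin{definition}[Non-Uniform $k$-center (NUkC)]
The input consists of a finite set $\cC\subset\R^d$ of clients, a set $\cF\subseteq\R^d$ of allowed centers, integer radii $r_1>\dots>r_t>0$, positive integer budgets $k_1,\dots,k_t$ with sum $k$, and an integer $z\ge0$. A \emph{solution of dilation $\alpha$} has, for each $i$, at most $k_i$ closed balls of radius $\alpha r_i$ centered in $\cF$, and it leaves at most $z$ clients uncovered. We seek a solution of minimum dilation.
\end{definition}

Taking $t=1$ and $z=0$ gives $k$-center if $\cF=\R^d$, and $k$-supplier if $\cF$ is finite. In general, every constant approximation factor for NUkC is NP-hard \cite{CGK20}, also in Euclidean space \cite{Ban20}. See \cite{BP26} for the polynomial-time results on fixed $t$ and on solutions that exceed the budgets.

The best approximation scheme for Euclidean NUkC that we know of is also from \cite{BFM22}. It has $z=0$ and runs in $2^{O((k\log k)/\epsilon)}dn$ time, so its exponent gains nothing from low dimension. In the plane, Marx and Pilipczuk \cite{MP15} cover points by $k$ disks from a given family with arbitrary radii in $n^{O(\sqrt k)}$ time. Their algorithm has a single budget and is not FPT. This leaves the following questions.

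\begin{tcolorbox}
Is there a sub-exponential FPT approximation scheme when the radii are not all equal? How many different radii can be handled in $O^*(2^{O(k^{1-1/d})})$ time?
\end{tcolorbox}

Our main result extends the main theorem of \cite{BFM22} to NUkC and also lowers its running time.

\begin{theorem}[Informal]\label{thm:informal}
For fixed $d\ge2$ and any $0<\epsilon\le1$, NUkC with $\cF=\R^d$ or $\cF=\cC$ has a deterministic $(1+\epsilon)$-approximation algorithm with running time
\[O^*\big((1+k/t)^{2t}\cdot(2/\epsilon)^{O(k^{1-1/d})}\big).\]
For an arbitrary finite $\cF$, the second factor is $(2/\epsilon)^{O(k^{1-1/d}/\epsilon)}$. The budgets and the bound on outliers are respected exactly.
\end{theorem}

For fixed $\epsilon$, the exponent is $O(k^{1-1/d}+t\log(2k/t))$. This is always $O(k)$, and it is $o(k)$ when $t=o(k)$. With as many as $k^{1-1/d}/\log k$ radii, it is still smaller by a factor of $\log k$ than the exponents that \cite{AP02,BFM22} obtain for one radius.

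The formal statement is Theorem~\ref{thm:main} in Section~\ref{sec:nukc}. It also replaces the factor $(1/\epsilon)^{O(d)}$ in the exponent of \cite{BFM22} by a polynomial in $d$ and $1/\epsilon$. Unlike the bounds of \cite{AP02,BFM22}, which count arithmetic operations, ours is for integer inputs and has a factor polynomial in the bit length. Table~\ref{table} compares the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Earlier bound} & \textbf{This paper (with outliers)}\\
\hline
NUkC, $\cF=\R^d$ & $2^{O((k\log k)/\epsilon)}$ \cite{BFM22} & $(1+k/t)^{2t}(2/\epsilon)^{O(k^{1-1/d})}$\\
\hline
$k$-center & $(k/\epsilon)^{O(k^{1-1/d})}$ \cite{AP02} & $(2/\epsilon)^{O(k^{1-1/d})}$\\
\hline
$k$-supplier, $d\ge3$ & $2^{O((1/\epsilon)^{O(d)}k^{1-1/d}\log k)}$ \cite{BFM22} & $(2/\epsilon)^{O(k^{1-1/d}/\epsilon)}$\\
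\hline
$\ell_p$-norm of radii & $2^{O(k)}$ \cite{BBGH25} & $2^{O(k^{1-1/d})}$\\
\hline
\end{tabular}
\caption{Times for a $(1+\epsilon)$-approximation in fixed dimension, without polynomial factors. The first three rows are from Theorem~\ref{thm:main}. The last is from Theorem~\ref{thm:norm}, for fixed $\epsilon$ and $1<p<\infty$.}
\label{table}
\end{table}

Since many radii are affordable, we can also let the algorithm choose them. The $k$-center objective is the $\ell_\infty$-norm of the vector of radii. Theorem~\ref{thm:norm} gives a scheme for every monotone symmetric norm, in $O^*(2^{O(k^{1-1/d})})$ time for fixed $\epsilon$. The $\ell_1$-norm has a polynomial-time scheme \cite{GKK12}. For other $\ell_p$-norms, the scheme of Banerjee et al.~\cite{BBGH25}, which works in all doubling metrics, takes $O^*(2^{O(k)})$ time.

Section~\ref{sec:hardness} addresses the dependence on $t$. The parameterized lower bounds for $k$-center in \cite{BFM22,BBC26} are stated under the Exponential Time Hypothesis (ETH), whose refutation has since been announced \cite{Ope26,Ant26}. We do not assume ETH. We reduce from Subset Sum, for which we know of no sub-exponential algorithm. We also draw a consequence under \emph{Almost ETH} (see \cite{KM26}). This hypothesis says that for no $\delta>0$ can 3-SAT with $N$ variables and $O(N)$ clauses be decided in $O(2^{N^{1-\delta}})$ time.

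\begin{restatable}{theorem}{hardness}\label{thm:hard}
Fix $\gamma\ge1$ and $0<\beta<1$. Suppose there is an $O^*(2^{f(k)})$-time $\gamma$-approximation for the instances of NUkC with collinear clients, $z=0$ and $t\le k^\beta$, either for $\cF=\R^d$ or for $\cF=\cC$.
\begin{enumerate}
\item[(a)] If $f(k)=o(k^\beta\log k)$, then Subset Sum on $M$ integers of $M$ bits can be solved in $2^{o(M)}$ time.
\item[(b)] If $f(k)=O(k^{\beta-\delta})$ for some $\delta>0$, then Almost ETH fails.
\end{enumerate}
\end{restatable}

For $1-1/d\le\beta<1$ and fixed $\epsilon$, part (a) matches the whole exponent of Theorem~\ref{thm:informal} up to a constant factor. For smaller $\beta$ the term $k^{1-1/d}$ dominates, and we prove no new lower bound on that term.

\section{Non-Uniform $k$-Center}\label{sec:nukc}

We assume that $\cF$ is either $\R^d$ or a nonempty finite set. All input coordinates and radii are integers in $[0,2^L]$ with $L\ge1$, and $n$ is the number of points listed in the input. In this section, the constants hidden by $O(\cdot)$ depend on no parameter, including $d$. Let
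\[\Pi:=\prod_{i=1}^t(k_i+1)\le(1+k/t)^t,\]
where the bound is the AM--GM inequality.

\begin{theorem}\label{thm:main}
For $d\ge2$ and $0<\epsilon\le1$, a $(1+\epsilon)$-approximation for NUkC in $\R^d$ can be computed deterministically in time
\[\Pi^2\cdot(d/\epsilon)^{O(d^2\lambda k^{1-1/d})}\cdot nL^{O(1)},\]
where $\lambda=O(\sqrt d)$ if $\cC\subseteq\cF$, and $\lambda=O(\sqrt d/\epsilon)$ in general.
\end{theorem}

The schemes of \cite{AP02,BFM22} first reduce the input to $k\cdot(1/\epsilon)^{O(d)}$ points, after which a ball on a separator is cheap to guess. That reduction relies on having one radius and no outliers, so we keep the whole input. We show that some near-optimal solution has few overlapping balls, even across different scales. We then give each ball a weight that measures how many bits locate it within a box. Every box has a cut that meets a small total weight, and there are few sets of small weight. A dynamic program over boxes tries all these sets. Because it is a dynamic program, the cost of dividing the budgets is not multiplied over the levels of a recursion.

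Several ingredients have precedents. Our sparsity condition is the usual notion of low density (see \cite{HQ17}), and we obtain it by a pigeonhole argument in the style of the Besicovitch covering theorem. The analysis of a random cut by size classes follows \cite{SW98,BBKMZ20}. The idea that only a few crossing objects need precise locations appears in algorithms for Euclidean TSP \cite{BBKK18,KNW21}. Gibson et al.~\cite{GKK12} used a dynamic program over rectangles and the disks that cross them for the sum of radii.

\paragraph{Preliminary Step: Fixing the dilation}
After decreasing $\epsilon$ by a constant factor, we may assume that it is a power of two with $\epsilon\le1/8$, and aim for the ratio $(1+\epsilon)^2(1+2\epsilon)\le1+5\epsilon$. We will design a test that, given $\alpha$, either returns a solution of dilation $(1+\epsilon)(1+2\epsilon)\alpha$ or correctly reports that there is none of dilation $\alpha$.

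This test suffices. In a solution of dilation less than $2^{-L-1}$, each ball contains at most one integer point, which is its center if $\cF$ is finite. Such a solution can be turned into one of dilation $0$. Hence the optimum $\alpha^*$ is either $0$ or lies in $[2^{-L-1},d2^L]$.

Put $\alpha_0=\epsilon2^{-L-1}$. By binary search, $O(L+\log(d/\epsilon))$ tests find an integer $i\ge1$ such that the test succeeds at $i\alpha_0$, and either $i=1$ or it fails at $(i-1)\alpha_0$. If $i=1$, the returned solution can be turned into one of dilation $0$. Otherwise $\alpha^*>(i-1)\alpha_0>0$. Then $\alpha_0\le\epsilon\alpha^*$, and so $i\alpha_0\le(1+\epsilon)\alpha^*$.

Now fix $\alpha$. Round each $\alpha r_i\in[2^j,2^{j+1})$ up to a multiple of $\epsilon2^j$, which loses a factor of at most $1+\epsilon$. Merge equal radii and add their budgets. This does not increase $\Pi$. From now on, $r_1>\dots>r_t$ and $k_1,\dots,k_t$ describe the rounded instance. Our task is to find a solution of dilation $1+2\epsilon$ whenever one of dilation $1$ exists.

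A ball charged to the budget $k_i$ has \emph{type} $i$ and \emph{level} $\lfloor\log_2r_i\rfloor$. Each level has at most $1/\epsilon$ types. For dilations between $1$ and $1+2\epsilon$, a ball of level $j$ has radius in $[2^j,2^{j+2}]$.

\paragraph{Step 1: Passing to a sparse solution}
All cubes below are closed and axis-parallel, and $B(c,R)$ is the ball of radius $R$ about $c$. Set $\lambda=\lambda_0\lceil\sqrt d\rceil$, where $\lambda_0=2\cdot10^5$ if $\cC\subseteq\cF$ and $\lambda_0=49/\epsilon$ otherwise. Call a family of balls \emph{sparse} if, for every $s>0$, every cube of side $s$ meets at most $\lambda^d$ of its balls of radius at least $s$.

\begin{lemma}\label{lem:sparse}
If there is a solution of dilation $1$, then there is a sparse solution of dilation $1+\epsilon$.
\end{lemma}

\begin{proof}
A cube of side $s$ is covered by $\lceil\sqrt d\rceil^d$ balls of radius $s$. So it suffices to find a solution $\cB$ in which, for all $p$ and $s$, the family $\cN$ of balls of radius at least $s$ meeting $B(p,s)$ has size at most $\lambda_0^d$. When bounding $|\cN|$, we translate so that $p=0$. A ball of $\cN$ with radius $R$ then lies in $B(0,3R)$. We use the standard volume bound that a ball of radius $R$ can be partitioned into at most $(1+4R/\delta)^d$ parts of diameter at most $\delta$.

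\medskip\noindent\emph{The case $\cC\subseteq\cF$.}
Let $\cB$ be a solution of dilation $1+\epsilon$ with the fewest balls. For any $R$, at most $25^d$ balls of $\cN$ have radius in $[R,2R)$. Indeed, these balls lie in $B(0,6R)$, which has a partition into at most $25^d$ parts of diameter at most $R$. If there were more balls, we could move one of them to a client in each part that has a client, and delete the rest.

To each $B(c,R)\in\cN$ assign the vector $v=c/R$, so that $\norm v\le1+s/R\le2$. Partition $B(0,2)$ into at most $1601^d$ parts of diameter at most $1/200$. Suppose that $|\cN|>\lambda_0^d\ge14\cdot25^d\cdot1601^d$. Then the balls assigned to some part have radii in at least $15$ different intervals $[2^j,2^{j+1})$. From the largest, the eighth and the fifteenth of these intervals we get balls $B_1,B_2,B_3$ whose radii and vectors satisfy
\[R_1\ge64R_2,\qquad R_2\ge64R_3\ge64s,\qquad\norm{v_1-v_2}\le1/200.\]

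We show that $B_2\setminus B_1\subseteq B(0,R_2/2)$. Write a point of this difference as $R_2y$, so that $\norm y\le3$, and let $\rho=R_2/R_1$. The inequalities $\norm{y-v_2}\le1$ and $\norm{\rho y-v_1}>1$ give
\[\norm y^2\le2\langle y,v_2\rangle+1-\norm{v_2}^2
\qquad\text{and}\qquad
2\langle y,v_1\rangle<\rho\norm y^2+(\norm{v_1}^2-1)/\rho.\]
Adding them and using $\norm{v_1}^2-1\le3s/R_1$, we get
\begin{align*}
(1-\rho)\norm y^2&<2\langle y,v_2-v_1\rangle+\big(\norm{v_1}^2-\norm{v_2}^2\big)+(1/\rho-1)\big(\norm{v_1}^2-1\big)\\
&\le\frac6{200}+\frac4{200}+\frac{3s}{R_2}<\frac1{10}.
\end{align*}
As $\rho\le1/64$, it follows that $\norm y<1/2$.

Also $B_3\subseteq B(0,3R_3)\subseteq B(0,R_2/2)$, and by minimality $B_3$ contains a client $c$. The ball $B(c,R_2)$ contains $B(0,R_2/2)$. Replacing $B_2$ and $B_3$ by this one ball uncovers no client, which contradicts the choice of $\cB$.

\medskip\noindent\emph{The general case.}
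Scan the balls of a solution of dilation $1$ by non-increasing radius. Keep a ball unless it lies in the concentric $(1+\epsilon)$-expansion of a ball kept earlier. The expansions of the kept balls form a solution $\cB$ of dilation $1+\epsilon$.

For $B(c,R)\in\cN$, let $q$ be its point nearest to $0$, and put $u=(c-q)/R$ and $\phi=u+q/s$. Either $q=0$ and $\norm u\le1$, or $\norm u=1$ and $q=\norm q\,u$ with $\norm q\le s$. In both cases $\norm\phi\le2$, and $u$ is the point of the unit ball nearest to $\phi$.

Let $\theta=\epsilon/6$. If $|\cN|>\lambda_0^d\ge(1+8/\theta)^d$, then two balls of $\cN$ have $\norm{\phi_1-\phi_2}\le\theta$. Number them in the order in which they were kept, so that $R_1\ge R_2\ge s$. Projection onto a convex set does not increase distances. Hence $\norm{u_1-u_2}\le\theta$ and $\norm{q_1-q_2}\le2\theta s$. Therefore
\[\norm{c_1-c_2}\le\norm{q_1-q_2}+(R_1-R_2)\norm{u_1}+R_2\norm{u_1-u_2}
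\le R_1-(1-3\theta)R_2\le R_1-\frac{R_2}{1+\epsilon}.\]
So $B(c_2,R_2/(1+\epsilon))\subseteq B(c_1,R_1)$, and the second ball would not have been kept.
\end{proof}

When a solution of dilation $1$ exists, we fix for the analysis a solution $\cB$ given by Lemma~\ref{lem:sparse} and delete its balls that contain no client. The algorithm does not know $\cB$. It works with the following approximate balls.

For each level $j$ that occurs, tile $\R^d$ by half-open grid cells of side $\epsilon2^j/d$. Choose one point of $\cF$ from every cell that has one, taking the midpoint if $\cF=\R^d$. For each type $i$ of level $j$, the \emph{candidates} of type $i$ are the balls of radius $(1+2\epsilon)r_i$ about the chosen points. A cell has diameter at most $\epsilon r_i$. Thus for each $B\in\cB$ we can fix a candidate $\hat B\supseteq B$ of the same type.

A cube of side $2^j$ meets at most
\[\mu:=(10d/\epsilon)^{d+1}\]
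candidates of level $j$. Indeed, their centers lie in a cube of side $9\cdot2^j$, which meets at most $(10d/\epsilon)^d$ cells, and there are at most $1/\epsilon$ types. We can list these candidates by inspecting those cells. For finite $\cF$, we sort the points by cell in advance.

\paragraph{Step 2: Cutting boxes along light hyperplanes}
Let $K$ be the least power of two with $K\ge4k$. Let $m\ge0$ be the least integer with $\lambda2^m\ge k^{1/d}$. Put
\[\tau=\lceil\lambda k^{1-1/d}\rceil,\qquad\kappa=\min\{k,\lambda^d\},\qquad W=400d\tau.\]
These definitions give
\begin{equation}\label{eq:param}
k2^{-m}\le\tau,\qquad 2^m\le2k^{1/d},\qquad\kappa\le\kappa^{1/d}k^{1-1/d}\le\tau.
\end{equation}

A \emph{box} $Q$ is a product of $d$ nonempty bounded intervals of the form $[a,b)$. We write $\overline Q$ for its closure and $\partial Q$ for its boundary. Its \emph{level} is the integer $\ell$ such that its longest side has length in $(2^{\ell-1},2^\ell]$. It is \emph{legal} if all endpoints of its intervals are multiples of $2^\ell/K$.

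Fix one longest side of each legal box $Q$. A \emph{cut} of $Q$ is the intersection of $\overline Q$ with a hyperplane orthogonal to that side, placed at a multiple of $2^\ell/K$ strictly between its endpoints. There are at least $K/2$ and fewer than $K$ cuts. Each cut partitions $Q$ into two boxes. Their levels are at most $\ell$, so both are legal.

The \emph{weight} of a ball $B$ of level $j$, relative to a box of level $\ell$, is
\[w_\ell(B)=1+\max\{0,\ell-j-m\}.\]
It is non-decreasing in $\ell$. The weight of a family is the sum of the weights of its balls.

\begin{lemma}\label{lem:cut}
Every legal box $Q$ of level $\ell$ has a cut such that the balls of $\cB$ meeting it have total $w_\ell$-weight at most $200\tau$.
\end{lemma}

\begin{proof}
A ball of level $\ell-h$ has diameter at most $2^{\ell-h+3}$, so it meets at most $1+8K2^{-h}$ cuts. Call it tiny if $8K2^{-h}<1$. A tiny ball meets at most one cut. Hence at least $K/2-k\ge K/4$ cuts avoid all tiny balls of $\cB$. Choose one of these cuts uniformly at random. Any ball of $\cB$ of level $\ell-h$ meets it with probability at most $16K2^{-h}/(K/4)=64\cdot2^{-h}$. We bound the expected weight in three ranges.
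\begin{itemize}
\item Balls with $h\le0$ have weight $1$. By sparsity, at most $\kappa\le\tau$ of them meet $\overline Q$.
\item Balls with $0<h<m$ also have weight $1$. Since $\overline Q$ is covered by $2^{hd}$ cubes of side $2^{\ell-h}$, at most $(\lambda2^h)^d$ balls of level $\ell-h$ meet it. If this range is nonempty, then $\lambda2^{m-1}<k^{1/d}$, and the range contributes at most
\[64\lambda^d\sum_{h=1}^{m-1}2^{h(d-1)}\le128\lambda(\lambda2^{m-1})^{d-1}\le128\tau.\]
\item A ball with $h\ge\max\{m,1\}$ contributes at most $64\cdot2^{-h}(1+h-m)\le64\cdot2^{-m}$. By \eqref{eq:param}, all such balls contribute at most $64\tau$.
\end{itemize}
The expectation is at most $193\tau$, so some cut is as required.
\end{proof}

\paragraph{Step 3: Listing the possible boundaries}
An \emph{interface} of a legal box $Q$ of level $\ell$ is a set $S$ of candidates such that
\begin{enumerate}
\item[(i)] every ball of $S$ meets $\partial Q$,
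\item[(ii)] $w_\ell(S)\le W$, and
\item[(iii)] at most $\kappa$ balls of $S$ have level at least $\ell$.
\end{enumerate}
The next bound depends neither on $n$ nor on the number of radii.

\begin{lemma}\label{lem:count}
A legal box has at most $(d/\epsilon)^{O(d^2\tau)}$ interfaces. They can be listed with $(d/\epsilon)^{O(d^2\tau)}$ arithmetic operations and cell look-ups.
\end{lemma}

\begin{proof}
At most $k$ levels occur, so at most $k\mu$ candidates of level at least $\ell$ meet $\overline Q$. By (iii), this part of an interface can be chosen in at most $(2k\mu)^\kappa$ ways. Since $\ln x\le x^{1-1/d}$ for $x\ge1$, \eqref{eq:param} gives $\kappa\ln(k/\kappa)\le\tau$. Thus
\[(2k\mu)^\kappa=(2\kappa\mu)^\kappa(k/\kappa)^\kappa\le(2e\lambda^d\mu)^\tau=(d/\epsilon)^{O(d\tau)}.\]

Let $\mathcal D$ be the set of candidates of level below $\ell$ that meet $\partial Q$. For $h\ge1$, the boundary is covered by $2d\cdot2^{h(d-1)}$ cubes of side $2^{\ell-h}$. So $\mathcal D$ has at most $2d\mu2^{h(d-1)}$ balls of level $\ell-h$. Put $x=1/(2^d\mu)$. Summing separately over $h\le m$ and $h=m+i$, and then using \eqref{eq:param}, we obtain
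\[\sum_{D\in\mathcal D}x^{w_\ell(D)}
\le2d\mu x\,2^{m(d-1)}\Big(2+\sum_{i\ge1}(2^{d-1}x)^i\Big)
\le6d\,2^{-d}\,2^{m(d-1)}\le3d\tau.\]
The number of subsets of $\mathcal D$ of weight at most $W$ is therefore at most
\[\sum_{S\subseteq\mathcal D}x^{w_\ell(S)-W}
=x^{-W}\prod_{D\in\mathcal D}\big(1+x^{w_\ell(D)}\big)
\le(2^d\mu)^We^{3d\tau}=(d/\epsilon)^{O(d^2\tau)}.\]
Multiplying the two bounds proves the first statement.

By (ii), no interface has a ball of level below $\ell-m-W$. The candidates of the other levels that meet $\overline Q$ are found by inspecting at most $k\mu2^{d(m+W)}=(d/\epsilon)^{O(d^2\tau)}$ pairs of a type and a cell. Every subset of an interface is an interface. So backtracking lists all interfaces in time polynomial in their number and in the number of these candidates.
\end{proof}

\paragraph{Step 4: The dynamic program}
Take $Q_0=[-2^{\ell_0-1},2^{\ell_0-1})^d$, with $\ell_0=O(L+\log d)$ so large that its interior contains every ball of radius at most $2r_1$ that contains a client. This box is legal. A legal box is a \emph{leaf} if it contains no client or has level at most $\lfloor\log_2r_t\rfloor$. For a family $X$ of balls, let $\chi(X)\in\Z^t$ count its balls of each type.

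We define a value $T(Q,S,a)$ for each legal box $Q\subseteq Q_0$, interface $S$ of $Q$, and integer vector $0\le a\le(k_1,\dots,k_t)$. The balls of $S$ are regarded as already paid for, and $a$ is the budget for further balls. If $Q$ is a leaf, $T(Q,S,a)$ is the number of clients in $Q$ covered by $S$. Otherwise,
\begin{equation}\label{eq:dp}
T(Q,S,a)=\max\big\{T(Q_1,S_1,a_1)+T(Q_2,S_2,a_2)\big\}.
\end{equation}
The maximum ranges over the cuts of $Q$ into boxes $Q_1,Q_2$, their interfaces $S_1,S_2$, and the non-negative integer vectors $a_1,a_2$ with
\[a_1+a_2+\chi\big((S_1\cup S_2)\setminus S\big)=a.\]
The range is nonempty, since $S_1=S_2=\emptyset$ is allowed. The recursion ends, since volumes decrease and $Q_0$ contains finitely many legal boxes that are not leaves.

The test succeeds if $T(Q_0,\emptyset,(k_1,\dots,k_t))\ge|\cC|-z$. It then returns the set $X$ given by the next lemma.

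\begin{lemma}\label{lem:sound}
Tracing back \eqref{eq:dp} yields a set $X$ of candidates with $\chi(X)\le a$ such that $S\cup X$ covers at least $T(Q,S,a)$ clients of $Q$.
\end{lemma}

\begin{proof}
At a leaf, take $X=\emptyset$. Otherwise, take a maximizer in \eqref{eq:dp}, obtain $X_1,X_2$ by induction, and let $X=X_1\cup X_2\cup((S_1\cup S_2)\setminus S)$. Then $\chi(X)\le a$, and $S\cup X$ contains both $S_1\cup X_1$ and $S_2\cup X_2$. The boxes $Q_1,Q_2$ are disjoint, so no client is counted twice.
\end{proof}

\begin{lemma}\label{lem:complete}
If there is a solution of dilation $1$, then the test succeeds.
\end{lemma}

\begin{proof}
Starting from $Q_0$, split every box that is not a leaf by the cut of Lemma~\ref{lem:cut}. For a box $Q$ of the resulting tree, let $\cB_\partial(Q)$ consist of the balls of $\cB$ that meet $\partial Q$, and let $\cB_\circ(Q)$ consist of those in the interior of $Q$. Balls are connected, so each ball of $\cB$ meeting $\overline Q$ is in exactly one of these families. Put $S(Q)=\{\hat B:B\in\cB_\partial(Q)\}$.

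We first check that $S(Q)$ is an interface of $Q$. Let $\ell$ be the level of $Q$. Condition (i) holds because $\hat B\supseteq B$, and (iii) holds by sparsity. Each of the $2d$ facets of $Q$ lies in $\partial Q_0$ or in the chosen cut of an ancestor of $Q$. In the first case it meets no ball of $\cB$. In the second case the ancestor has a level $\ell'\ge\ell$. As $w_\ell\le w_{\ell'}$, the balls of $\cB$ meeting the facet have $w_\ell$-weight at most $200\tau$. Summing over the facets gives (ii).

We now prove by induction that for every budget vector $a\ge\chi(\cB_\circ(Q))$, the value $T(Q,S(Q),a)$ is at least the number of clients of $Q$ covered by $\cB$. Let $Q$ be a leaf that contains a client. Its sides have length at most $r_t$, so $\cB_\circ(Q)=\emptyset$. Hence $S(Q)$ covers every client of $Q$ that $\cB$ covers.

Next let $Q$ have children $Q_1,Q_2$. The three families
\[\cB_\circ(Q_1),\qquad\cB_\circ(Q_2),\qquad\big(\cB_\partial(Q_1)\cup\cB_\partial(Q_2)\big)\setminus\cB_\partial(Q)\]
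are pairwise disjoint and are contained in $\cB_\circ(Q)$. Every member of $Y=(S(Q_1)\cup S(Q_2))\setminus S(Q)$ equals $\hat B$ for some $B$ in the third family. So if $a_1=\chi(\cB_\circ(Q_1))$ and $a_2=a-a_1-\chi(Y)$, then $a_2\ge\chi(\cB_\circ(Q_2))$. This choice, with the interfaces $S(Q_1)$ and $S(Q_2)$, is allowed in \eqref{eq:dp}, which completes the induction.

Finally, $S(Q_0)=\emptyset$ and $\chi(\cB)\le(k_1,\dots,k_t)$, and $\cB$ covers at least $|\cC|-z$ clients.
\end{proof}

\paragraph{Analysis}
Candidates have dilation $1+2\epsilon$, so Lemmas~\ref{lem:sound} and~\ref{lem:complete} show that the test is correct. We only need the values of $T$ for the non-leaf boxes and for the boxes obtained from them by one cut.

The non-leaf boxes have $O(L+\log(d/\epsilon))$ possible levels. A client lies in at most $K^{2d}$ legal boxes of a given level, because each endpoint has at most $K$ possible values. Hence the number of pairs of a non-leaf box and a client in it is
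\[O\big(nK^{2d}(L+\log(d/\epsilon))\big).\]
Generating and sorting these pairs gives all non-leaf boxes with their clients. We process the boxes by increasing volume.

Let $I$ be the bound of Lemma~\ref{lem:count}. For one box, evaluating \eqref{eq:dp} for all $S$ and $a$ takes at most $KI^3\Pi^2$ combinations, since $a_2$ is determined by the other choices. The values at a leaf are found by scanning the clients of the box from which it was cut, once for each interface. All coordinates have bit length polynomial in $L$, $\log k$ and $\log(d/\epsilon)$, and $\log n=O(dL)$. Also $K^{O(d)}=2^{O(d\tau)}$, because $\tau\ge\sqrt k$. Including the binary search, the total time is $\Pi^2(d/\epsilon)^{O(d^2\tau)}nL^{O(1)}$. This proves Theorem~\ref{thm:main}.

\subsection{From NUkC to Norms of Radii}

Let $f$ be a norm on $\R^k$ that is invariant under permutations of the coordinates and monotone on non-negative vectors. We access it by an evaluation oracle. Given $\cC$, $\cF$, $k$ and $z$, we now want $k$ balls centered in $\cF$ that miss at most $z$ clients and whose vector of radii minimizes $f$.

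\begin{theorem}\label{thm:norm}
This problem has a $(1+\epsilon)$-approximation with the running time of Theorem~\ref{thm:main}, where $\Pi^2$ is replaced by $(k+1)^{O(\epsilon^{-1}\log(2k/\epsilon))}$. When $d$ and $\epsilon$ are treated as constants, the time is $2^{O(k^{1-1/d})}nL^{O(1)}$.
\end{theorem}

\begin{proof}
Let $N=k/\epsilon$ and $A=\{\lceil(1+\epsilon)^i\rceil:0\le i\le\lceil\log_{1+\epsilon}N\rceil\}$, so that $|A|=O(\epsilon^{-1}\log(2k/\epsilon))$. Apply Theorem~\ref{thm:main} to every multiset of $k$ radii from $A$, give unused balls radius $0$, and return the best result under $f$. Both the number of calls and the value of $\Pi$ in each call are at most $(k+1)^{|A|}$.

Let $\rho$ be an optimal vector of radii. If $\rho=0$, every call returns dilation $0$. Otherwise, write its largest entry as $\sigma N$. For each $x\in[0,N]$, the set $A$ has an element between $x$ and $(1+\epsilon)x+1$. So there is a vector $r\in A^k$ with $\rho\le\sigma r\le(1+\epsilon)\rho+\sigma\mathbf 1$. The instance with radii $r$ has optimal dilation at most $\sigma$. Since $f(\rho)\ge\sigma Nf(e_1)$ for the unit vector $e_1$, we have
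\[f(\sigma r)\le(1+\epsilon)f(\rho)+\sigma kf(e_1)\le(1+2\epsilon)f(\rho).\]
The output thus costs at most $(1+\epsilon)(1+2\epsilon)f(\rho)$, and we rescale $\epsilon$.
\end{proof}

\section{Hardness}\label{sec:hardness}

Here $\gamma$ and $\beta$ are constants, and we may take $\gamma$ to be an integer. In Subset Sum, we are given $M$ non-negative integers and a target, all below $2^M$, and we ask whether some of the integers add up to the target.

We pass through a fire containment problem on trees, whose connection with NUkC is due to \cite{CGK20} (see \cite{Ban20} for the Euclidean case). Its input is a rooted tree with all leaves at depth $t+1$, and positive budgets $k_1,\dots,k_t$. The tree is \emph{feasible} if one can choose at most $k_i$ nodes of depth $i$, for $1\le i\le t$, so that every leaf has a chosen ancestor. We include a proof of the embedding that we need.

\begin{lemma}\label{lem:line}
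From such a tree, one can construct in polynomial time an NUkC instance with collinear clients, the same budgets and $z=0$. Its optimal dilation is at most $1$ if the tree is feasible, and more than $\gamma$ otherwise. This holds for both $\cF=\cC$ and $\cF=\R^d$.
\end{lemma}

\begin{proof}
Let $D$ be the largest number of children of a node, and let $R=7\gamma D$. Number the children of each node from $0$. A leaf reached through the children numbered $a_1,\dots,a_{t+1}$ becomes a client at position $\sum_ja_jR^{t+1-j}$. Set $r_i=2DR^{t-i}$.

Two leaves with the same ancestor at depth $i$ are within distance $r_i$. So a chosen node of depth $i$ can be replaced by a ball of radius $r_i$ about any leaf below it. Two leaves whose paths first differ at a depth $j\le i$ have distance at least $(R-2D)R^{t-j}>2\gamma r_i$. So the clients in a ball of radius at most $\gamma r_i$ lie below one node of depth $i$, which can replace the ball.
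\end{proof}

Next we write Subset Sum as a problem about a sum of few vectors with small entries. We use the standard device of splitting the integers into groups. Put
\[\eta=\frac{1-\beta}4,\quad g=\lceil\eta\log_2M\rceil,\quad b=2^g,\quad u=\lceil M/g\rceil,\quad q=2b,\quad H=g\lceil u/b\rceil,\quad U=u+q.\]
Then $b=\Theta(M^\eta)$, $H=O(M^{1-\eta})$ and $U=\Theta(M/\log M)$.

\begin{lemma}\label{lem:vectors}
In $2^HM^{O(1)}$ time, one can construct $q$ lists of $2^H$ vectors in $\Z^U$ and a vector $x^*\in\Z^U$, all with entries of absolute value below $b^2$, such that the following statements are equivalent.
\begin{enumerate}
\item[(1)] The Subset Sum instance has a solution.
\item[(2)] One can take one vector from each list so that their sum is $x^*$.
\item[(3)] Some $q$ of the listed vectors have sum $x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first define $u$ of the coordinates. The digit vector of an integer in $[0,b^u)$ has its base-$b$ digit of weight $b^{j-1}$ in coordinate $j$. Let $x^*$ be the digit vector of the target.

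Split the integers into $b$ groups of size at most $\lceil M/b\rceil\le H$. For each group, list the digit vectors of its subset sums that do not exceed the target. Also split $\{1,\dots,u-1\}$ into $b$ sets of size at most $\lceil u/b\rceil$. For each such set $J$, list all \emph{carry vectors} $\sum_{j\in J}c_j(e_{j+1}-be_j)$ with $c_j\in\{0,\dots,b-1\}$. Each of the $q$ lists is nonempty and has at most $2^H$ members. Repeat members to reach exactly $2^H$.

When $b$ numbers are added in base $b$, every carry is less than $b$. If the numbers add up to the target, then their digit vectors and the carry vectors of this addition add up to $x^*$. So (1) implies (2). Conversely, the linear map $x\mapsto\sum_jb^{j-1}x_j$ sends a digit vector to its integer and a carry vector to $0$. So (2) implies (1).

Finally, append the $i$th unit vector of $\Z^q$ to every vector of the $i$th list, and append the all-ones vector to $x^*$. This does not affect (2), and it makes (3) equivalent to (2).
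\end{proof}

\hardness*

\begin{proof}
Apply Lemma~\ref{lem:vectors}. Define $y:\Z^U\to\Z^{3U}$ by replacing each entry $x_j$ with the three consecutive entries $x_j,-2x_j,x_j$. This map is linear and injective, and every $x$ satisfies
\begin{equation}\label{eq:moments}
\sum_{p=1}^{3U}y_p(x)=0\qquad\text{and}\qquad\sum_{p=1}^{3U}p\,y_p(x)=0.
\end{equation}

Let $t=H+3U=\Theta(M/\log M)$. For an integer $C\ge2b^2$, define the positive budgets
\[k_i=q\quad(1\le i\le H),\qquad k_{H+p}=qC+y_p(x^*)\quad(1\le p\le3U).\]
Their sum is $k=qH+3qCU$. Choose the least $C\ge2b^2$ for which $t\le k^\beta$. Both the value of $k$ at $C=2b^2$ and its increase per unit of $C$ are $O(M^{1+3\eta})$. As $1+3\eta<1/\beta$, we have $k=\Theta(t^{1/\beta})$.

For each list, take a complete binary tree of depth $H$ and label its nodes of depth $H$ by the vectors of the list. Identify the $q$ roots. A \emph{broom of rank $p$} at a labeled node has two parts. Its \emph{handle} is a downward path of $p$ new nodes, at depths $H+1,\dots,H+p$. From the last node of the handle, $k+1$ otherwise disjoint paths continue down to depth $t+1$. At a node labeled $x$, attach $C+y_p(x)>0$ brooms of rank $p$, for each $1\le p\le3U$.

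\begin{claim}
The tree is feasible if and only if the Subset Sum instance has a solution.
\end{claim}

\begin{proof}[Proof of the claim]
Suppose that $q$ labeled nodes, one from each list, have labels with sum $x^*$. In each binary tree, follow the path to its node and choose the sibling within that tree at each depth. This uses $q$ nodes at each of the depths $1,\dots,H$. Only the brooms at our $q$ nodes remain. Exactly $qC+y_p(x^*)$ of them have rank $p$, so we can choose the last node of every handle.

Conversely, fix a feasible choice. Call a node exposed if neither it nor any ancestor is chosen. At least $2q-q=q$ nodes of depth $1$ are exposed. If $q$ nodes of depth $i<H$ are exposed, then so are at least $q$ of their $2q$ children. Hence there are $q$ exposed labeled nodes. Let $x$ be the sum of their labels.

These nodes carry $qC+y_p(x)$ brooms of rank $p$, which makes $3qCU$ brooms in all by \eqref{eq:moments}. Each of these brooms has a chosen node in its handle, since its $k+1$ paths cannot all contain chosen nodes below the handle. The total budget for depths greater than $H$ is also $3qCU$. So each handle has exactly one chosen node, and exactly $k_{H+p}$ of these nodes have depth $H+p$.

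For each of these chosen nodes, its depth minus $H$ is at most the rank of its broom. By \eqref{eq:moments}, the two quantities have the same total $qC\sum_pp$. They are therefore equal for every broom. It follows that $qC+y_p(x)=k_{H+p}$ for all $p$. Thus $x=x^*$, and Lemma~\ref{lem:vectors} gives a solution.
\end{proof}

The tree has $2^HM^{O(1)}$ nodes. By Lemma~\ref{lem:line}, the assumed algorithm decides Subset Sum in time
\[2^{f(k)+O(M^{1-\eta})},\qquad\text{where }k=\Theta\big((M/\log M)^{1/\beta}\big).\]
Since $k^\beta\log k=\Theta(M)$, this proves (a).

Under the assumption of (b), the time is $2^{O(M^{1-\delta'})}$ for some $\delta'>0$. The textbook reduction \cite[Section~34.5.5]{CLRS09} turns a 3-CNF formula with $N$ variables and $N'$ clauses into an equivalent Subset Sum instance with $2(N+N')$ integers and a target, each of at most $N+N'$ decimal digits. After adding zeros to the list of integers, this is an instance with $M=O(N+N')$. So formulas with $O(N)$ clauses are decided in $2^{O(N^{1-\delta'})}$ time, and Almost ETH fails.
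\end{proof}

\end{document}
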